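\documentclass{iopart}

\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\law}{\stackrel{d}{=}}

\begin{document}

\title[Downside risk measures and least squares]{A least squares proof of the instability of downside risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of parametric Value-at-Risk, Expected Shortfall or semivariance for $N$ assets observed over $T$ periods. Using the replica method, Varga-Haszonits and Kondor found that for centred Gaussian returns the optimum ceases to exist at a critical value $r_c$ of $r=N/T$, and that below this value the squared ratio of realized to optimal risk is $r_c/(r_c-r)$. We give a short, self-contained proof for an arbitrary positive definite covariance matrix. One auxiliary scalar turns the optimization into an ordinary least squares regression, and both formulae then follow from the law of large numbers for chi-square variables. We also determine in which sense the estimation error is self-averaging, and extend the phase boundary to symmetric non-Gaussian returns.

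\noindent{\it Keywords\/}: Portfolio Optimization, Value-at-Risk, Expected Shortfall, Critical Phenomena, Least Squares
\end{abstract}

\section{Introduction}

A portfolio optimized on a finite sample is partly fitted to noise, and so carries more risk than the true optimum. For the variance, the risk measure of Markowitz \cite{markowitz}, the size of the effect is well known. With $N$ assets and $T$ Gaussian observations, the ratio $q_0$ of the two standard deviations is close to $(1-N/T)^{-1/2}$ \cite{pafka}. Downside risk measures have a further difficulty: their sample estimates can be unbounded from below, in which case there is no optimal portfolio at all \cite{kpn}.

Varga-Haszonits and Kondor \cite{vk} showed that this difficulty survives when Value-at-Risk (VaR) or Expected Shortfall (ES) is estimated by fitting a normal distribution. The risk is then $\phi$ times the standard deviation minus the mean, where $\phi$ depends on the confidence level. Their main result concerns centred Gaussian returns in the limit $N\to\infty$, $N/T\to r$. It gives the critical ratio at which the optimum disappears, and the estimation error below that ratio:
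\begin{equation}
r_c(\phi)=\frac{\phi^2}{1+\phi^2},\qquad q_0^2=\frac{r_c}{r_c-r}.\label{eq:main}
\end{equation}
The derivation in \cite{vk} is a heuristic replica calculation. A rigorous one can be assembled from the distribution theory of the sample efficient frontier \cite{kansmith,elkaroui1,elkaroui2,bdpt,klw}.

Our aim is to prove \eref{eq:main} without either of these tools. We write the estimated risk as a minimum, over a target return $\theta$, of an expression that involves the portfolio only through its root mean square distance from $\theta$. For fixed $\theta$ the best portfolio is a least squares fit, and what remains is a problem in one variable. The optimal $\theta$ converges to a constant, so the estimation error is that of a regression on pure noise.

The ingredients have precedents. Minimizing over an auxiliary threshold is the device of Rockafellar and Uryasev \cite{ru}, and the scalar minimization we use also occurs in worst-case bounds on ES \cite{chz}. Regression formulations of mean--variance portfolios were given by Britten-Jones \cite{bj} and by Kempf and Memmel \cite{km}, and were related to the divergence of $q_0$ for the variance in \cite{kv}. Our one probabilistic lemma is the classical rotation argument behind Hotelling's distribution \cite{anderson}, and we prove it in full. The contribution of this paper is to combine them into a direct proof of \eref{eq:main}.

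One point of interpretation needs care. In \cite{vk} the second formula in \eref{eq:main} is presented as an average over the samples on which the optimum exists. Taken literally, that average is infinite for all $T>N\ge2$, because of rare samples that are barely feasible. We prove the formula as a limit in probability, and also as the limit of the average once a set of samples of vanishing probability is left out. In the latter sense the variance of $q_0^2$ tends to zero, which is the self-averaging conjectured in \cite{vk}.

\Sref{sec:earlier} describes the model and the earlier derivations. \Sref{sec:ls} solves the optimization problem on a fixed sample. In \Sref{sec:stab} the sample is random: we state the theorem in \ref{sec:statement}, prove \eref{eq:main} in \ref{sec:proof}, treat sample averages in \ref{sec:moments}, compare with the published simulations in \ref{sec:finite}, and consider non-Gaussian returns in \ref{sec:symm}. A short summary follows.

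\section{The noise sensitivity of parametric ES and VaR: earlier derivations}
\label{sec:earlier}

Let $N,T\ge2$, and let the return vectors $x_1,\dots,x_T\in\mathbb{R}^N$ be independent and normal, with mean zero and positive definite covariance matrix $\Sigma$. A portfolio is a vector $w$ with $\sum_iw_i=1$. Its true and estimated risks are
\begin{equation}
\mathcal{R}_\phi(w)=\phi\sqrt{w^\top\Sigma w},\qquad
\hat{\mathcal{R}}_\phi(w)=\phi\sqrt{w^\top\hat\Sigma w}-\hat\mu^\top w,\label{eq:risk}
\end{equation}
where $\hat\mu$ is the sample mean and $\hat\Sigma$ is the sample covariance matrix with divisor $T-1$. Write $\Phi$ for the standard normal distribution function. At confidence level $\alpha$ one has $\phi=\Phi^{-1}(\alpha)$ for VaR and $\phi=\Phi'(\Phi^{-1}(\alpha))/(1-\alpha)$ for ES. The semivariance measure of \cite{vk} has $\phi=1/\sqrt2$, and hence $r_c=1/3$. We allow any $\phi>0$. If $w^*$ minimizes $\mathcal{R}_\phi$ and $\hat w^*$ minimizes $\hat{\mathcal{R}}_\phi$, the estimation error is
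\begin{equation}
q_0=\mathcal{R}_\phi(\hat w^*)/\mathcal{R}_\phi(w^*).
\end{equation}

We know of two earlier routes to \eref{eq:main}.
\begin{itemize}
\item The replica calculation of \cite{vk}, developed further in \cite{ckp}, averages integer powers of a partition function. It assumes a replica symmetric saddle point, continues the number of replicas to zero, and takes the zero temperature limit.
\item The statistical route starts from the position of the optimum on the efficient frontier \cite{ab,bdpt},
\[
\hat w^*=\hat w_0+\left(\frac{\hat V}{\phi^2-\hat\mu^\top H\hat\mu}\right)^{1/2}H\hat\mu,\qquad
H=\hat\Sigma^{-1}-\frac{\hat w_0\hat w_0^\top}{\hat V}.
\]
Here $\hat w_0$ is the sample minimum variance portfolio and $\hat V$ is its sample variance. Thus $q_0^2$ depends on six forms in $\hat\mu$ and the budget vector, three with the matrix $\hat\Sigma^{-1}$ and three with $\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}$. The necessary information is supplied by the exact in-sample and out-of-sample distributions of Kan and Smith \cite{kansmith}, by the stochastic representations in \cite{bdpt,klw}, or by the asymptotic results of El Karoui \cite{elkaroui1,elkaroui2}. These rest on the theory of inverse Wishart matrices or on random matrix theory. They also cover nonzero means, which are not part of \eref{eq:main}.
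\end{itemize}
The proof below uses none of these results. It does not need the efficient frontier, the inverse of $\hat\Sigma$, or the independence of $\hat\mu$ and $\hat\Sigma$.

\section{The minimization of parametric ES and VaR by least squares}
\label{sec:ls}

In this section the sample is arbitrary. We use one elementary fact twice. For $k>1$ and $s\ge0$,
\begin{equation}\fl
\min_{u\in\mathbb{R}}\left(k\sqrt{u^2+s^2}-u\right)=s\sqrt{k^2-1},\qquad
\mbox{attained only at }u=\frac{s}{\sqrt{k^2-1}}.\label{eq:cs}
\end{equation}
This is the Cauchy--Schwarz inequality for the vectors $(u,s)$ and $(1,\sqrt{k^2-1})$.

For time series $a,a'\in\mathbb{R}^T$ put $\langle a,a'\rangle=T^{-1}\sum_ta_ta'_t$ and $\|a\|^2=\langle a,a\rangle$. The constant series $\one=(1,\dots,1)$ then has $\|\one\|=1$. The ordinary Euclidean norm is written $|\cdot|$.

A portfolio $w$ has the return series $z_t=w^\top x_t$, with mean $m=\langle\one,z\rangle$ and standard deviation $s=\|z-m\one\|$. Its estimated risk is $\kappa s-m$, where $\kappa=\phi\sqrt{T/(T-1)}$. Since $\|\theta\one-z\|^2=(\theta-m)^2+s^2$, equation \eref{eq:cs} with $u=\theta-m$ gives
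\begin{equation}
\hat{\mathcal{R}}_\phi(w)=\min_{\theta\in\mathbb{R}}\left(K\|\theta\one-z\|-\theta\right),\qquad K=\sqrt{1+\kappa^2}.\label{eq:target}
\end{equation}

To remove the budget constraint, put $n=N-1$ and write $w=w^*+\sum_{j=1}^nb_jv_j$, where $v_1,\dots,v_n$ is a basis of the vectors whose components sum to zero. Then
\begin{equation}
z=y+Xb,\qquad y_t=x_t^\top w^*,\qquad X_{tj}=x_t^\top v_j,
\end{equation}
and $b\in\mathbb{R}^n$ is free. Assume that the $T\times n$ matrix $X$ has maximal rank, and let $Q$ be the orthogonal projection onto the orthogonal complement of its columns.

We now minimize over $b$ first and over $\theta$ second. By \eref{eq:target}, the first step is the least squares regression of $\theta\one-y$ on $X$. It leaves the function
\begin{equation}
f(\theta)=K\|Q(\theta\one-y)\|-\theta=K\sqrt{A\theta^2-2B\theta+C}-\theta,
\end{equation}
where $A=\|Q\one\|^2$, $B=\langle Q\one,y\rangle$ and $C=\|Qy\|^2$. Put
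\begin{equation}
\delta=K^2A-1,\qquad D=AC-B^2\ge0.
\end{equation}

If $\delta<0$, then $f(\theta)/\theta\to K\sqrt A-1<0$ as $\theta\to+\infty$. The estimated risk is unbounded from below.

If $\delta>0$, the substitution $u=A\theta-B$ gives $Af=K\sqrt A\,\sqrt{u^2+D}-u-B$. By \eref{eq:cs} the only minimizer is $u=\sqrt{D/\delta}$. Moreover $Q\ne0$, so $n<T$ and the columns of $X$ are independent. The optimal portfolio therefore exists and is unique. With $X^+=(X^\top X)^{-1}X^\top$, it is given by
\begin{equation}
\hat\theta=\frac{B+\sqrt{D/\delta}}{A},\qquad \hat b=X^+(\hat\theta\one-y).\label{eq:opt}
\end{equation}

\section{The stability of the optimum on random samples}
\label{sec:stab}

\subsection{Feasibility and estimation error}
\label{sec:statement}

We return to the Gaussian model. The covariance matrix can be eliminated by the choice of basis. The true optimum $w^*$ minimizes $w^\top\Sigma w$, so it is orthogonal to every $v_j$ in the scalar product defined by $\Sigma$. Multiplying all returns by a positive constant affects neither feasibility nor $q_0$. We may therefore take $w^*,v_1,\dots,v_n$ to be orthonormal in this scalar product. Then all entries of $y$ and $X$ are independent standard normal variables, $X$ has maximal rank almost surely, and
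\begin{equation}
q_0^2=1+|\hat b|^2.\label{eq:q0}
\end{equation}

Let $F_\phi$ be the event that $\hat{\mathcal{R}}_\phi$ has a minimum under the budget constraint.

\begin{theorem}\label{thm}
Fix $\phi>0$ and write $r_c=r_c(\phi)$. Let $N\to\infty$ and $N/T\to r\in(0,\infty)$, with an arbitrary positive definite $\Sigma$ for each $N$.
\begin{enumerate}
\item[(i)] $\Pb(F_\phi)\to1$ if $r<r_c$, and $\Pb(F_\phi)\to0$ if $r>r_c$.
\item[(ii)] If $r<r_c$, then $q_0^2\to r_c/(r_c-r)$ in probability, conditionally on $F_\phi$.
\item[(iii)] Let $0<\psi\le\phi$ and $r<r_c(\psi)$, with $q_0$ still computed at the level $\phi$. Then
\[
\Ex[q_0^p\mid F_\psi]\to\left(\frac{r_c}{r_c-r}\right)^{p/2}
\]
for every $p>0$ if $\psi<\phi$, and for $0<p<2$ if $\psi=\phi$.
\item[(iv)] The last restriction is necessary: $\Ex[q_0^2\mid F_\phi]=\infty$ whenever $T>N\ge2$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are the two formulae \eref{eq:main}. Parts (iii) and (iv) say when the second of them can be read as a sample average.

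\subsection{The regression approach}
\label{sec:proof}

We need the sizes of the residual and of the coefficients when a series is regressed on unrelated noise. Below, $\law$ denotes equality in distribution, and $\chi^2_j$ is a chi-square variable with $j$ degrees of freedom. Limits of random variables are in probability.

\begin{lemma}\label{lem}
Let $n<T$, and let $a\in\mathbb{R}^T$ be nonzero and independent of $X$. The distributions of $\|Qa\|/\|a\|$ and $|X^+a|/\|a\|$ do not depend on $a$, and
\begin{equation}
\frac{\|Qa\|^2}{\|a\|^2}\law\frac{\chi^2_{T-n}}{\chi^2_{T-n}+\chi^2_n},\qquad
|X^+y|^2\law\frac{\chi^2_n}{\chi^2_{T-n+1}},\label{eq:laws}
\end{equation}
with two independent chi-square variables in each formula. Consequently, if $r<1$,
\begin{equation}
\frac{\|Qa\|^2}{\|a\|^2}\to1-r,\qquad\frac{|X^+a|^2}{\|a\|^2}\to\frac{r}{1-r}.\label{eq:noise}
\end{equation}
\end{lemma}

\noindent{\it Proof.} The two ratios are unchanged if we rescale $a$, or apply the same rotation to $a$ and to the columns of $X$. Rotations preserve the distribution of $X$, so conditioning on $a$ proves the first claim. We may thus take $a=y$.

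Given $X$, the vectors $Qy$ and $y-Qy$ are independent and standard normal in dimensions $T-n$ and $n$. This is the first formula in \eref{eq:laws}.

Given $X$, the vector $X^+y$ is centred normal with covariance matrix $G=(X^\top X)^{-1}$. Hence $|X^+y|^2\law h^\top Gh$, where $h\in\mathbb{R}^n$ is standard normal and independent of $X$. Rotating the rows of $X$ also preserves its distribution, so we may turn $h$ to the first coordinate axis and get $h^\top Gh\law|h|^2G_{11}$. By Cramer's rule $1/G_{11}$ is a ratio of two Gram determinants, and equals the squared distance of the first column of $X$ from the span of the other $n-1$. It is therefore a $\chi^2_{T-n+1}$ variable, which gives the second formula.

The limits \eref{eq:noise} follow from the law of large numbers, which also gives $\|y\|\to1$. \hfill$\square$

\medskip
\noindent{\it Proof of (i).} If $n<T$, the lemma with $a=\one$ shows that $A$ has a beta distribution with mean $1-n/T$. Otherwise $A=0$. In both cases $\delta\ne0$ almost surely, so by \Sref{sec:ls} we have $F_\phi=\{\delta>0\}$ up to a null set. If $r\ge1$, then $\Ex A\to0$ and $\delta\to-1$. If $r<1$, then $A\to1-r$ and
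\begin{equation}
\delta\to(1+\phi^2)(1-r)-1=(1+\phi^2)(r_c-r).\label{eq:delta}
\end{equation}
In each case the limit has the sign of $r_c-r$. \hfill$\square$

\medskip
\noindent{\it Proof of (ii).} Write the positive limit in \eref{eq:delta} as $\Delta^{-2}$, with $\Delta>0$. Its two forms give $1+\Delta^2=(1-r)/(r_c-r)$. By the lemma both $A$ and $C$ tend to $1-r$. Also $B\to0$, because $\Ex[B^2\mid X]=A/T\le1/T$. Hence \eref{eq:opt} gives $\hat\theta\to\Delta$. Now
\begin{equation}
\hat b=X^+(\Delta\one-y)+(\hat\theta-\Delta)X^+\one.
\end{equation}
The norm of the last term tends to zero, since $|X^+\one|$ has a finite limit by \eref{eq:noise}. The vector $a=\Delta\one-y$ is independent of $X$, and $\|a\|^2\to1+\Delta^2$. By \eref{eq:q0} and \eref{eq:noise},
\begin{equation}
q_0^2\to1+(1+\Delta^2)\frac{r}{1-r}=1+\frac{r}{r_c-r}=\frac{r_c}{r_c-r}.
\end{equation}
Conditioning on $F_\phi$ changes none of these limits, because $\Pb(F_\phi)\to1$. \hfill$\square$

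\medskip
This proves \eref{eq:main}, and with it the critical exponent $-1/2$ of $q_0$. The limiting target return $\Delta=[(1-r)\phi^2-r]^{-1/2}$ coincides with the saddle point value of the order parameter denoted by the same letter in \cite{vk}.

\subsection{Sample averages}
\label{sec:moments}

To pass from (ii) to averages, we have to control the samples on which $\delta$ is small and positive. We write $\Ex[Y;F]$ for the integral of $Y$ over the event $F$.

\medskip
\noindent{\it Proof of (iii).} On $F_\phi$ we have $A>K^{-2}$. Both $|B|$ and $\sqrt D$ are at most $\sqrt{AC}\le\sqrt A\,\|y\|$, so \eref{eq:opt} gives $|\hat\theta|\le K\|y\|(1+\delta^{-1/2})$. Therefore
\begin{equation}
q_0\le M(1+\delta^{-1/2}),\qquad M=1+|X^+y|+K\|y\|\,|X^+\one|.\label{eq:bound}
\end{equation}
Applying the lemma conditionally on $y$ shows that $\|y\|\,|X^+\one|\law|X^+y|$. By \eref{eq:laws}, for each fixed integer $j\ge1$ and large $N$,
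\[
\Ex|X^+y|^{2j}=\prod_{i=0}^{j-1}\frac{n+2i}{T-n-1-2i}\to\left(\frac{r}{1-r}\right)^j.
\]
Thus every moment of $M$ stays bounded as $N\to\infty$.

Suppose first that $\psi<\phi$. On $F_\psi$ we have $A>[1+\psi^2T/(T-1)]^{-1}$, and so
\[
\delta>\frac{1+\phi^2}{1+\psi^2}-1>0.
\]
By \eref{eq:bound}, $\Ex[q_0^p;F_\psi]$ stays bounded for every $p>0$.

Suppose next that $\psi=\phi$. The density of $A$ at $u\in(0,1)$ is proportional to $u^{(T-n)/2-1}(1-u)^{n/2-1}$. For large $N$ it increases up to its mode $(T-n-2)/(T-4)$, which tends to $1-r$. Fix $\epsilon$ with $0<2\epsilon<\Delta^{-2}$. For large $N$ the density of $\delta$ is then increasing on $(0,2\epsilon)$, and so is at most $1/\epsilon$ on $(0,\epsilon)$. For $0<p<2$ this gives
\[
\Ex[\delta^{-p/2};F_\phi]\le\epsilon^{-p/2}+\frac1\epsilon\int_0^\epsilon u^{-p/2}\,du<\infty.
\]
By \eref{eq:bound} and H\"older's inequality, $\Ex[q_0^p;F_\phi]$ stays bounded for every $p\in(0,2)$.

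In both cases each admissible $p$ is exceeded by another, so $q_0^p$ is uniformly integrable on $F_\psi$ for large $N$. Since $\Pb(F_\psi)\to1$ by (i), the claim follows from (ii). \hfill$\square$

\medskip
Taking $\psi$ slightly below $\phi$ discards a vanishing fraction of the feasible samples. The cases $p=2$ and $p=4$ show that, on the remaining samples, the mean of $q_0^2$ tends to $r_c/(r_c-r)$ and its variance tends to zero. Part (iv) shows that some samples must be discarded. The corresponding divergence of the in-sample variance was found by Bodnar, Schmid and Zabolotskyy \cite{bsz}.

\medskip
\noindent{\it Proof of (iv).} Let $z$, $m$ and $s$ refer to the optimal portfolio. The equality case of \eref{eq:cs} gives $s=\kappa(\hat\theta-m)$. Since $\hat\theta\one-z=Q(\hat\theta\one-y)$, we also have $\hat\theta-m=A\hat\theta-B=\sqrt{D/\delta}$. Let $S$ be the sum of the squares of all entries of $y$ and $X$. By the Cauchy--Schwarz inequality and \eref{eq:q0},
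\[
\kappa^2D/\delta=s^2\le\|z\|^2\le Sq_0^2/T.
\]
The event $F_\phi$ and the value of $q_0$ depend only on the direction of the standard normal vector $(y,X)$, so they are jointly independent of $S$. Furthermore $\Ex S=NT$, and
\[
\Ex[D\mid X]=A\,\frac{T-n}{T}-\frac AT=A\,\frac{T-N}{T}.
\]
As $\delta$ depends only on $X$, we obtain
\[
N\,\Ex[q_0^2;F_\phi]\ge\frac{\kappa^2}{K^2}\,\frac{T-N}{T}\,\Ex[\delta^{-1};\delta>0].
\]
The right hand side is infinite, because the density of $\delta$ is continuous and positive at zero. \hfill$\square$

\subsection{Comparison with simulations}
\label{sec:finite}

The proof also gives the probability of feasibility at finite size. It is zero for $T<N$. For $T\ge N$, the criterion $\delta>0$ and \eref{eq:laws} yield
\begin{equation}\fl
\Pb(F_\phi)=\Pb\left((1-\rho)\chi^2_{N-1}-\rho\chi^2_{T-N+1}<0\right),\qquad\rho=1-K^{-2}=r_c+\Or(1/T),\label{eq:exact}
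\end{equation}
with independent chi-square variables. For $T>N$ this agrees with the known $F$ distribution of the rescaled slope $\hat\mu^\top H\hat\mu$ of the sample frontier \cite{kansmith,bdpt}.

Suppose that $\sqrt N(N/T-r_c)\to u$. The random variable in \eref{eq:exact} has mean $N-1-\rho T$, and its variance is asymptotic to $2Tr_c(1-r_c)$. By the central limit theorem,
\begin{equation}
\Pb(F_\phi)\to1-\Phi\left(\frac{u}{r_c\sqrt{2(1-r_c)}}\right).
\end{equation}
This accounts for the Gaussian profile fitted to the simulations in \cite{vk}. Its width in the variable $N/T$ is $r_c\sqrt{2(1-r_c)/N}$. For $\phi=2$ and $N=128$ this equals $0.0447$, while the fitted value reported there is $0.0446$.

\subsection{A note on symmetric returns}
\label{sec:symm}

The criterion $\delta>0$ was derived for an arbitrary sample, so the phase boundary holds beyond the Gaussian case. Assume only that the sample has a joint density which is invariant under $x_t\mapsto-x_t$ for each $t$ separately. Independent Student returns centred at zero are an example, whatever their tail index.

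We use the sign randomization of Eaton and Efron \cite{ee}. Almost surely $X$ has maximal rank, and $Q$ has rank $d=\max\{T-n,0\}$. Multiplying the observations by independent uniform signs $\varepsilon_t$ shows that $A\law T^{-1}\sum_{s,t}Q_{st}\varepsilon_s\varepsilon_t$. Given $Q$, this sum has mean $d/T$ and variance
\[
\frac{2}{T^2}\sum_{s\ne t}Q_{st}^2\le\frac{2d}{T^2}.
\]
Hence $A\to\max\{1-r,0\}$, and part (i) of Theorem \ref{thm} holds with the same $r_c$. We make no claim about $q_0$ in this generality.

\section{Summary}

We have proved the phase boundary and the formula for the estimation error found in \cite{vk}, for parametric VaR, ES and semivariance and for every positive definite covariance matrix. By \eref{eq:target}, the optimal portfolio is the least squares fit of the portfolio returns to a constant target. Regression on noise removes a fraction $r$ of the squared distance from this target. When $(1+\phi^2)(1-r)<1$, the fit is so good that raising the target lowers the estimated risk without bound. When $(1+\phi^2)(1-r)>1$, the optimal target settles at a finite value $\Delta$, and $q_0^2-1$ is the usual regression error $r/(1-r)$ multiplied by $1+\Delta^2$. The estimation error diverges at $r_c$ because the target does.

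\end{document}
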